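# Using renewal theory to compare bisection and ω-subdivision on regular nonlinear sum of ratios problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's concave envelope algorithm for maximizing a sum of $p$ concave–convex ratios branches only on the denominators, either by bisection of ratio $\alpha$ or by $\omega$-subdivision. This article compares the two rules on regular problems. These are problems with a unique optimal solution at which the data are differentiable, the numerator bounds are slack, and the denominators can vary independently. On such problems $\omega$-subdivision is, in the limit, bisection in fixed ratios, and the ratios are set by the optimal numerators. For all but countably many splitting ratios, we find the number of iterations of each rule up to a factor $1+o(1)$ as the tolerance tends to zero. The constant is explicit and involves the entropies of the ratios. We also find, to the same precision, the size of the smallest partition of the denominator space that these envelopes can certify, and we give an algorithm that approaches it.

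**Key words:** Sum of ratios problem; Branch and bound; Concave envelope; $\omega$-subdivision; Renewal theory

## 1. Introduction

The subject of this article is the problem

$$\text{(P)}\qquad v=\max h(x)=\sum_{i=1}^p \frac{n_i(x)}{d_i(x)},\quad\text{subject to } x\in X .$$

Here $p\ge 2$, the set $X\subset\mathbb R^n$ is nonempty, compact and convex, each $n_i:\mathbb R^n\to\mathbb R$ is concave, and each $d_i:\mathbb R^n\to\mathbb R$ is convex. Bounds $0<l_i\le n_i(x)\le u_i$ and $0<L_i\le d_i(x)\le U_i$, valid on $X$, are given.

Benson [2] solves problem (P) by branch and bound with concave envelopes over rectangles. Only the denominator ranges are subdivided, so each numerator keeps its range $[l_i,u_i]$ throughout the search. Two rules from [13] are offered. The Bisection Algorithm cuts a longest edge in a prechosen ratio $\alpha$. The Omega Algorithm cuts the edge of largest envelope error at the solution of the relaxation. The two rules are not compared in [2], and no value of $\alpha$ is recommended. We ask where $\omega$-subdivision actually cuts when the numerator ranges never shrink, and how many iterations each way of cutting costs.

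Earlier analyses are too coarse to separate such rules. Studies of the cluster problem [3, 14] estimate the number of rectangles near an optimal solution from the convergence order of the bounds. Kannan and Barton [8] observed that branching in a reduced space can lower this order to one. In Lipschitz optimization, Hansen et al. [5] in one dimension, and Bachoc et al. [1] in any dimension, bounded the cost of a certificate by an integral of the kind used below. Their bounds hold up to constant or logarithmic factors. Speakman and Lee [12] compare branching points through the volume of the relaxation after one cut. Le Bodic and Nemhauser [10] find growth rates of trees in an abstract model with fixed gains. We know of no earlier determination of the leading constant for a spatial branch and bound algorithm in dimension two or more.

All of our results concern problems that are regular in the sense of Definition 1 below. Let $x^*$ be the optimal solution. We show that the Omega Algorithm cuts the $i$th edge in a ratio that converges to

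$$\theta_i=\frac{u_i-n_i(x^*)}{u_i-l_i}.$$

Thus the limiting branching point for a denominator is decided by the bounds that the user supplied for its numerator.

We then show that, for splitting ratios outside a countable set, each algorithm reaches tolerance $\varepsilon$ in $(K+o(1))I(\varepsilon)$ iterations. The integral $I(\varepsilon)$ does not depend on the rule, and $K$ is explicit. For these ratios there are three consequences.

- Both algorithms exceed the smallest possible partition by a factor greater than $1/\ln 2$.
- Either algorithm can be slower than the other by an arbitrarily large factor.
- Both are beaten on every regular problem by a rule that chooses the edge as the Omega Algorithm does and cuts it sufficiently near the middle.

Repeatedly cutting a longest interval in a fixed ratio is Kakutani's splitting procedure [7]. The appearance of entropy and of exceptional ratios is well known for that procedure and for related trees [6, 11]. We borrow the renewal argument from this literature.

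Section 2 derives the local behavior of the upper bounds. Section 3 identifies the limiting form of each branching process. Section 4 counts iterations and compares the rules. Section 5 discusses computational issues and examples, and Section 6 concludes.

## 2. Preliminaries

Let $S=\prod_i[L_i,U_i]$, let $g(t,s)=\sum_i t_i/s_i$, and let

$$Z=\{(t,s)\in\mathbb R^{2p}\mid l\le t\le n(x),\ d(x)\le s\le U\ \text{for some }x\in X\}.$$

The set $Z$ is compact. By Theorem 1 in [2], the maximizers of $g$ on $Z$ are the points $(n(x),d(x))$ with $x$ optimal for problem (P).

By a *rectangle* we mean a set $B=\prod_i[a_i,b_i]\subseteq S$ with widths $w_i=b_i-a_i>0$. By Theorem 2 in [2], the concave envelope of $t_i/s_i$ on $[l_i,u_i]\times[a_i,b_i]$ is

$$\min\Big\{\frac{t_i}{a_i}-\frac{l_is_i}{a_ib_i}+\frac{l_i}{b_i},\ \frac{t_i}{b_i}-\frac{u_is_i}{a_ib_i}+\frac{u_i}{a_i}\Big\}.$$

Subtracting $t_i/s_i$ gives the envelope error

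$$e_i^B(t,s)=\frac{\min\{(s_i-a_i)(b_it_i-l_is_i),\ (b_i-s_i)(u_is_i-a_it_i)\}}{a_ib_is_i}.\tag{1}$$

Throughout, $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on the problem and on the run under consideration. From (1),

$$0\le e_i^B(t,s)\le C\min\{s_i-a_i,\ b_i-s_i\}.\tag{2}$$

The upper bound for $B$ is the optimal value of a convex program,

$$UB(B)=\max\Big\{g(t,s)+\sum_i e_i^B(t,s)\ \Big|\ (t,s)\in Z,\ s\in B\Big\},$$

and equals $-\infty$ if this program is infeasible. Otherwise we fix a maximizer $\omega(B)$ and write $e_i(B)=e_i^B(\omega(B))$. By the definition of a concave envelope, $B'\subseteq B$ implies $UB(B')\le UB(B)$.

**DEFINITION 1.** Problem (P) is *regular* when the following conditions hold.

(i) It has a unique optimal solution $x^*$, and $l_i<n_i(x^*)<u_i$ for each $i$.

(ii) All $n_i$ and $d_i$ are differentiable at $x^*$.

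(iii) The Jacobian $d'(x^*)$ maps $\mathcal L$ onto $\mathbb R^p$, where $\mathcal L$ is the largest linear subspace of the tangent cone of $X$ at $x^*$.

When $X$ is a polytope, (iii) says that the gradients of the denominators are linearly independent along the smallest face containing $x^*$. *We assume in the rest of the article that problem (P) is regular.*

Put $t^*=n(x^*)$ and $s^*=d(x^*)$, and define

$$\theta_i=\frac{u_i-t_i^*}{u_i-l_i},\qquad c_i=\frac{(t_i^*-l_i)(u_i-t_i^*)}{(u_i-l_i)(s_i^*)^2},\qquad \sigma(B)=\sum_i c_iw_i .$$

By compactness and uniqueness,

$$(t,s)\in Z\ \text{ and }\ g(t,s)\to v\quad\text{imply}\quad (t,s)\to(t^*,s^*).\tag{3}$$

For $s\in S$, let

$$\varphi(s)=\max\{g(t,s)\mid (t,s)\in Z\}=\max\Big\{\sum_i \frac{n_i(x)}{s_i}\ \Big|\ x\in X,\ d(x)\le s\Big\},\tag{4}$$

and let $\Delta(s)=v-\varphi(s)\in[0,\infty]$.

**LEMMA 1.** *The point $s^*$ is interior to $S$, the function $\Delta$ is finite near $s^*$, and $\Delta(s)-\Delta(s')=o(\|s-s'\|)$ as $s,s'\to s^*$.*

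*Proof.* The tangent cone is the closure of the cone of feasible directions. Hence, by (iii), $X$ contains a point $x^0$ with $d(x^0)<s^*$ and a point at which $d>s^*$. In particular $s^*$ is interior to $S$.

For $s$ near $s^*$, the point $x^0$ is a Slater point for the convex program in (4). This program therefore has a solution $x(s)$ and a multiplier $\mu(s)\ge0$ such that

$$\sum_i \frac{n_i(x)}{s_i}-\mu(s)\cdot(d(x)-s)\le\varphi(s)\quad\text{for all }x\in X.\tag{5}$$

Taking $x=x^0$ shows that $\mu(s)$ is bounded near $s^*$. Taking $x=x(s')$ gives

$$\varphi(s')-\varphi(s)\le\sum_i\Big[\mu_i(s)-\frac{n_i(x(s'))}{s_is_i'}\Big](s_i'-s_i).\tag{6}$$

Since $s$ and $s'$ can be interchanged, $\varphi$ is continuous near $s^*$. Since $h(x(s))\ge\varphi(s)$, it follows that $x(s)\to x^*$ as $s\to s^*$.

Let $\mu$ be a limit point of $\mu(s)$ as $s\to s^*$. By (5), $x^*$ maximizes $\sum_i n_i/s_i^*-\mu\cdot d$ on $X$. It also maximizes $h$. The gradients of both functions at $x^*$ are therefore orthogonal to $\mathcal L$, and so is their difference

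$$\sum_i\big[t_i^*/(s_i^*)^2-\mu_i\big]\nabla d_i(x^*).$$

By (iii), $\mu_i=t_i^*/(s_i^*)^2$ for each $i$. The brackets in (6) thus tend to zero, and interchanging $s$ and $s'$ completes the proof. □

We write $B\to s^*$ when $\max_{s\in B}\|s-s^*\|\to0$. The rectangle $B$ need not contain $s^*$.

**LEMMA 2.** *Let $\omega(B)=(\hat t,\hat s)$ and $\sigma=\sigma(B)$. As $B\to s^*$, uniformly for $s\in B$,*

$$UB(B)=v-\Delta(s)+\sigma+o(\sigma),\qquad g(\omega(B))=v-\Delta(s)+o(\sigma),$$

$$e_i(B)=c_iw_i+o(\sigma),\qquad \hat s_i=a_i+\theta_iw_i+o(\sigma).$$

*Proof.* Consider the function

$$\tau_i(s_i)=\min\{(t_i^*-l_i)(s_i-a_i),\ (u_i-t_i^*)(b_i-s_i)\}/(s_i^*)^2 .$$

Its two slopes are nonzero and do not depend on $B$. It attains its maximum $c_iw_i$ at $s_i^0=a_i+\theta_iw_i$.

By (1) and (3), $e_i^B(t,s)=\tau_i(s_i)+o(w_i)$ at points $(t,s)\in Z$ with $s\in B$ and $g(t,s)\to v$. By Lemma 1, this applies to a point that attains $\varphi(s^0)$. Hence

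$$UB(B)\ge\varphi(s^0)+\sigma-o(\sigma).$$

With (2), this gives $g(\omega(B))\to v$, so the same estimate applies at $\omega(B)$. Therefore

$$UB(B)=g(\omega(B))+\sum_i\tau_i(\hat s_i)+o(\sigma).$$

By Lemma 1, $\varphi$ varies by $o(\sigma)$ on $B$. Combining the last two displays yields

$$[\varphi(\hat s)-g(\omega(B))]+\sum_i[c_iw_i-\tau_i(\hat s_i)]\le o(\sigma).$$

Each bracket is nonnegative, so each is $o(\sigma)$. All four assertions follow. □

**LEMMA 3.** *If $s^*\in B$, then $UB(B)>v$. If $s^*\in B$ and $UB(B)\to v$, then $B\to s^*$ and $v-g(\omega(B))=o(UB(B)-v)$.*

*Proof.* By Lemma 2, there is a $\delta>0$ such that $UB(B)\ge v+\sigma(B)/2$ whenever $s^*\in B$ and $\sigma(B)\le\delta$. A larger rectangle containing $s^*$ can be contracted toward $s^*$ until $\sigma=\delta$, and this does not increase its bound. Hence $UB(B)-v\ge\frac12\min\{\sigma(B),\delta\}$ whenever $s^*\in B$. The result follows from this and Lemma 2 with $s=s^*$. □

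Iteration counts will be expressed through

$$I(\varepsilon)=\int_S\frac{ds}{(\varepsilon+\Delta(s))^p}.$$

By (3), the complement of any neighborhood of $s^*$ contributes $O(1)$ to this integral. By Lemma 1, $\Delta(s)=o(\|s-s^*\|)$, so integration in polar coordinates gives

$$I(\varepsilon)/\ln(1/\varepsilon)\to\infty\quad\text{as }\varepsilon\to0.\tag{7}$$

If $\Delta(s)\sim\frac12(s-s^*)^TQ(s-s^*)$ with $Q$ positive definite, a change of variables gives

$$I(\varepsilon)\sim\frac{(2\pi)^{p/2}\,\Gamma(p/2)}{\Gamma(p)\sqrt{\det Q}}\ \varepsilon^{-p/2}.\tag{8}$$

This second order condition is used only in the examples.

## 3. Limiting Form of the Branching Processes

The algorithms that we study have the following form.

*Step 0 (Initialization):* Set $P_1=\{S\}$ and $k=1$.

*Step 1 (Selection):* Select $B^k\in P_k$ with largest upper bound. Let $v^k$ be the largest value of $g(\omega(B))$ over the rectangles created so far.

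*Step 2 (Termination Criterion):* If $UB(B^k)-v^k\le\varepsilon$, stop.

*Step 3 (Branching):* Cut an edge $j$ of $B^k$ into two pieces. Form $P_{k+1}$ by replacing $B^k$ with the two resulting rectangles, called its children. Increase $k$ by one and go to Step 1.

For $0<\alpha\le1/2$, we consider three versions of Step 3. The first two are those of [2]. Ties between edges are broken by any rule that depends only on the rectangle.

| Algorithm | Edge $j$ maximizes | Cut |
|---|---|---|
| Bisection | $w_j$ | lengths $\alpha w_j$ and $(1-\alpha)w_j$ |
| Omega | $e_j(B^k)$ | at $\hat s_j$, where $\omega(B^k)=(\hat t,\hat s)$ |
| Hybrid | $e_j(B^k)$ | lengths $\alpha w_j$ and $(1-\alpha)w_j$ |

By Lemma 3, $UB(B^k)>v$ for every $k$. The screening step of [2] therefore has no effect on the selections, and we have omitted it. It also follows that $\max_ie_i(B^k)>0$, so by (2) an $\omega$-cut is interior to its edge. Applying Lemma 3 to a member of $P_k$ that contains $s^*$ gives

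$$v-v^k=o\big(UB(B^k)-v\big)\quad\text{as }UB(B^k)\to v,\tag{9}$$

no matter how the partition was produced.

A *run* is the infinite process obtained by ignoring Step 2. Let $T(\varepsilon)$ be the first $k$ at which the criterion of Step 2 holds. Then $T(\varepsilon)$ is also the size of the final partition.

**DEFINITION 2.** Let $\lambda\in(0,\infty)^p$ and $\beta\in(0,1)^p$. A run has *type* $(\lambda,\beta)$ when the following conditions hold as $k\to\infty$.

(i) $B^k\to s^*$.

(ii) The edge $j$ that is cut satisfies $\lambda_jw_j\ge(1-o(1))\max_i\lambda_iw_i$.

(iii) Its pieces have lengths $(\beta_j+o(1))w_j$ and $(1-\beta_j+o(1))w_j$, in either order.

Let $\mathbf 1=(1,\dots,1)$. The next result shows that, in the limit, $\omega$-subdivision is a bisection rule.

**THEOREM 1.** *On a regular problem, the Bisection Algorithm has type $(\mathbf 1,\alpha\mathbf 1)$, the Omega Algorithm has type $(c,\theta)$, and the Hybrid Algorithm has type $(c,\alpha\mathbf 1)$.*

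*Proof.* Suppose that infinitely many $B^k$ fail to lie in some neighborhood $V$ of $s^*$. Their ancestors also fail to lie in $V$. By König's lemma there is an infinite chain $D_1\supset D_2\supset\cdots$ of selected rectangles, each a child of the one before, none of which lies in $V$.

Let $\delta_m$ be the length removed from the cut edge in passing from $D_m$ to $D_{m+1}$. Then $\sum_m\delta_m<\infty$. By (2), $\max_ie_i(D_m)\le C\delta_m$ under each of the three rules. Hence

$$v<UB(D_m)\le g(\omega(D_m))+C\delta_m\le v+C\delta_m .$$

By (3), $\omega(D_m)\to(t^*,s^*)$, so every $D_m$ contains $s^*$. Lemma 3 now gives $D_m\to s^*$, a contradiction. This proves (i).

By Lemma 2, an edge $j$ that maximizes $e_j(B^k)$ satisfies (ii) with $\lambda=c$. For such an edge $\sigma(B^k)=O(w_j)$, so $\hat s_j=a_j+(\theta_j+o(1))w_j$. The remaining assertions hold by the definitions of the rules. □

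In a run that has a type, $UB(B^k)$ decreases to $v$ by Lemma 2. Consequently, every created rectangle with $UB(B)>v$ is eventually selected.

## 4. Numbers of Iterations

For $0<\beta<1$, let

$$H(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta).$$

Let $Y(\beta)$ be a random variable on $(0,1)$ with density

$$\big[\beta\,1_{\{y>\beta\}}+(1-\beta)\,1_{\{y>1-\beta\}}\big]/y^2 .\tag{10}$$

Its moments are

$$\mathbf E\,Y(\beta)=H(\beta),\qquad \mathbf E\,Y(\beta)^m=\frac{1-\beta^m-(1-\beta)^m}{m-1}\quad(m\ge2).\tag{11}$$

For vectors $\lambda$ and $\beta$, take independent variables $Y_i=Y(\beta_i)$ and define

$$K(\lambda,\beta)=\prod_{i=1}^p\frac{\lambda_i}{H(\beta_i)}\cdot\frac1p\sum_{j=1}^p\mathbf E\Big(\frac{c_j}{\lambda_j}+\sum_{i\ne j}\frac{c_i}{\lambda_i}Y_i\Big)^p .\tag{12}$$

By (11), this is an elementary, continuous function of $\lambda$ and $\beta$.

We call $\beta\in(0,1)$ *nonlattice* if $\ln\beta/\ln(1-\beta)$ is irrational. All but countably many $\beta$ are nonlattice. Comparing denominators in $\beta^a=(1-\beta)^b$ shows that every rational $\beta\ne1/2$ is nonlattice.

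### 4.1. TWO COUNTING LEMMAS

Suppose that each $\beta_i$ is nonlattice, and let $z\in(0,\infty)^p$. A *label* is a tuple $\xi=(\xi_1,\dots,\xi_p)$, where $\xi_i$ is a finite word in the two letters $\beta_i$ and $1-\beta_i$. Let $y_i$ be $z_i$ times the product of the letters of $\xi_i$. If $\xi_i$ is nonempty, let $q_i$ be its last letter.

On the space of pairs $(y,q)$, let $\nu$ be the measure that is given, for each of the $2^p$ values of $q$, by

$$\prod_i\frac{q_i\,dy_i}{H(\beta_i)\,y_i^2}.$$

**LEMMA 4.** *Let $\Omega$ be a set of pairs $(y,q)$ whose boundary has measure zero and on which $y$ stays in a compact subset of $(0,\infty)^p$. As $\min_iz_i\to\infty$, the number of labels with nonempty words and with $(y,q)\in\Omega$ is $(\nu(\Omega)+o(1))\,z_1\cdots z_p$.*

*Proof.* The one-dimensional count is standard; compare [6]. Fix a nonlattice $\beta$. Let $A(x)$ be the number of words, including the empty word, whose product is at least $x$. For $0<x\le1$,

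$$A(x)=1+A(x/\beta)+A(x/(1-\beta)).$$

Thus $\Psi(\tau)=e^{-\tau}A(e^{-\tau})$ vanishes for $\tau<0$, and for $\tau\ge0$ it satisfies

$$\Psi(\tau)=e^{-\tau}+\beta\,\Psi(\tau+\ln\beta)+(1-\beta)\,\Psi(\tau+\ln(1-\beta)).$$

This is a renewal equation whose step distribution is nonarithmetic with mean $H(\beta)$. For such an equation with a directly Riemann integrable forcing term, the key renewal theorem [4, Section XI.1] states that the locally bounded solution converges to the integral of that term divided by the mean. Hence $A(x)\sim1/(H(\beta)x)$ as $x\to0$.

The number of words $\xi_i$ with last letter $q_i$ and with $y_i\ge x$ is therefore

$$A\big(x/(z_iq_i)\big)\sim \frac{z_iq_i}{H(\beta_i)\,x}.$$

This proves the lemma for products of half-open intervals with $q$ fixed. The general case follows by approximating $\Omega$ from inside and outside by finite unions of such sets. □

For a rectangle $B$, put $\eta(B)=\varepsilon+\inf_{s\in B}\Delta(s)$.

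**LEMMA 5.** *Suppose that a run has type $(\lambda,\beta)$, with $\beta$ arbitrary.*

*(a) Every created rectangle satisfies $\min_iw_i\ge\gamma\max_iw_i$. If $B'$ is a child of $B$, then $\sigma(B')\ge\gamma\sigma(B)$ and $\operatorname{vol}B'\le(1-\gamma)\operatorname{vol}B$.*

*(b) For each fixed $M>0$, at most $CM^{-p}I(\varepsilon)+O(1)$ selected rectangles satisfy $\sigma(B)>M\eta(B)$. Only the term $O(1)$ has an implied dependence on $M$.*

*Proof.* By Definition 2, there is a $\gamma_0>0$ such that, at every iteration, $\lambda_jw_j\ge\gamma_0\max_i\lambda_iw_i$ and both pieces have length at least $\gamma_0w_j$. The quotient $\min_i\lambda_iw_i/\max_i\lambda_iw_i$ for a child is then at least the smaller of $\gamma_0^2$ and the quotient for its parent. Part (a) follows.

By Lemma 1, $\Delta$ varies by at most $\sigma(B)/M$ on all but finitely many selected rectangles $B$. The exceptions do not depend on $\varepsilon$. Let $\mathcal F$ consist of the remaining selected rectangles with $\sigma(B)>M\eta(B)$. For $s\in B\in\mathcal F$ we have $\varepsilon+\Delta(s)\le2\sigma(B)/M$, so by (a),

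$$\operatorname{vol}B\ge\gamma M^p(\varepsilon+\Delta(s))^p .$$

For almost every $s$, the created rectangles that contain $s$ form a chain with geometrically decreasing volumes. Therefore

$$|\mathcal F|=\int_S\ \sum_{B\in\mathcal F:\ s\in B}\frac{1}{\operatorname{vol}B}\ ds\le CM^{-p}I(\varepsilon).\qquad\square$$

### 4.2. THE ASYMPTOTIC FORMULA

**THEOREM 2.** *Suppose that problem (P) is regular, that a run has type $(\lambda,\beta)$, and that each $\beta_i$ is nonlattice. Then*

$$T(\varepsilon)\sim K(\lambda,\beta)\,I(\varepsilon)\quad\text{as }\varepsilon\to0 .$$

*Proof.* Call a created rectangle *active* if $UB(B)>v+\varepsilon$, and let $N(\varepsilon)$ be the number of active rectangles. These are the first $N(\varepsilon)$ rectangles selected. By (9), for each $\delta\in(0,1)$ and all small $\varepsilon$,

$$N(\varepsilon)<T(\varepsilon)\le N((1-\delta)\varepsilon)+1.\tag{13}$$

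Since $I((1-\delta)\varepsilon)\le(1-\delta)^{-p}I(\varepsilon)$, it suffices to prove the formula for $N$.

Fix $\delta\in(0,1/2)$ and $M>2$. We choose $R>M$ large, then $k_0$ large, and finally let $\varepsilon\to0$.

*Blocks.* Let $W$ be the union of the members of $P_{k_0}$ that contain $s^*$. It is a neighborhood of $s^*$. These members are all selected at or after iteration $k_0$, so $W$ shrinks to $s^*$ as $k_0\to\infty$. For small $\varepsilon$ they satisfy $\sigma(B)>R\eta(B)$.

By Lemma 2, every created rectangle in $W$ that satisfies this inequality has $UB(B)>v$, and so is cut. Follow each line of descent to the first rectangle $D$ with $\sigma(D)\le R\eta(D)$, and call $D$ a *block*. By Lemma 5(a), the blocks form a finite partition of $W$.

Let $D^+$ be the parent of a block $D$. For large $k_0$, Lemma 1 gives

$$\eta(D)\le\eta(D^+)+\sigma(D^+)/R\le2\sigma(D^+)/R .$$

By Lemma 5(a), the numbers $z_i=\lambda_iw_i(D)/\eta(D)$ therefore satisfy

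$$\gamma R\le z_i\le CR.\tag{14}$$

Lemma 1 also shows that $(\varepsilon+\Delta(s))/\eta(D)\to1$ on $D$ as $k_0\to\infty$, uniformly in $D$ and $\varepsilon$. Put $\Lambda=\prod_i\lambda_i$. For large $k_0$ it follows that

$$\Lambda\int_D\frac{ds}{(\varepsilon+\Delta)^p}\le z_1\cdots z_p\le(1+\delta)^p\Lambda\int_D\frac{ds}{(\varepsilon+\Delta)^p}.\tag{15}$$

*Labels.* Give the block $D$ the label consisting of $p$ empty words. When edge $j$ is cut, append $\beta_j$ to the $j$th word for one child and $1-\beta_j$ for the other, in accordance with Definition 2(iii). Distinct descendants of $D$ receive distinct labels. Put $r_i=c_i/\lambda_i$.

For large $k_0$, every created $B\subseteq D$ has the following properties, where $y$ is computed from its label.

(A) If $r\cdot y>1+\delta$, then $B$ is active. If $B$ is active, then $r\cdot y\ge1-\delta$.

(B) If $B$ is active and its edge $j$ is cut, then $(1+\delta)y_j\ge\max_iy_i$.

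(C) If $B$ is active and $\sigma(B)\le M\eta(B)$, then $r\cdot y\le2M$.

To see this, use Lemma 5(a) to choose $G$, depending on $R$ but not on $k_0$, $D$ or $\varepsilon$, such that $\sigma(B)\le\eta(D)/4$ whenever $B$ is $G$ generations below $D$. Within $G$ generations, Definition 2(iii) gives

$$\lambda_iw_i(B)/\eta(D)=(1+o(1))\,y_i$$

uniformly as $k_0\to\infty$. For these generations, (A)–(C) follow from Lemma 2 and Definition 2(ii). Rectangles in generation $G$ are inactive and have $r\cdot y<1/2$. Their descendants inherit both properties, so (A)–(C) hold for them as well.

*Upper count.* Let $B\subseteq D$ be active with $\sigma(B)\le M\eta(B)$. By (C) and (14), all its words are nonempty when $R$ is large. Fix $i$, and consider the last proper ancestor of $B$ whose $i$th edge was cut. That ancestor is active, and the $i$th coordinate of its vector is $y_i/q_i$. Applying (B) to it gives $(1+\delta)y_i/q_i\ge\max_m y_m$. Hence the pair $(y,q)$ of $B$ lies in

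$$\Omega^+=\Big\{\max_iy_i\le(1+\delta)\min_i\frac{y_i}{q_i},\quad 1-\delta\le r\cdot y\le2M\Big\}.$$

*Lower count.* Conversely, let $\xi$ be any label with nonempty words whose pair $(y,q)$ lies in

$$\Omega^-=\Big\{(1+\delta)\max_iy_i<\min_i\frac{y_i}{q_i},\quad 1+\delta<r\cdot y\le M\Big\}.$$

We claim that $\xi$ is the label of an active rectangle in $D$. Suppose that a created rectangle $B'\subseteq D$ has a label $\xi'$ in which each $\xi_i'$ is a prefix of $\xi_i$. This holds for $B'=D$. Then $y'\ge y$, so $B'$ is active by (A), and some edge $j$ of it is cut.

If $\xi'\ne\xi$, then some $\xi_i'$ is a proper prefix of $\xi_i$, and (B) gives

$$(1+\delta)y_j'\ge y_i'\ge y_i/q_i>(1+\delta)y_j .$$

Thus $\xi_j'$ is a proper prefix of $\xi_j$, and one child of $B'$ again has the prefix property. After finitely many steps we reach the label $\xi$, which proves the claim.

*Summation.* Lemma 4 applies to $\Omega^+$ and $\Omega^-$. By (14), for large $R$ the number of labels in each of these sets, divided by $z_1\cdots z_p$, is within $\delta$ of its measure.

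Only $O(1)$ active rectangles fail to lie in $W$. Lemma 5(b) bounds the number with $\sigma(B)>M\eta(B)$, and these include all proper ancestors of blocks in $W$. Summing (15) over the blocks and using (7), we obtain

$$\Lambda(\nu(\Omega^-)-\delta)\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{I(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{I(\varepsilon)}\le(1+\delta)^p\Lambda(\nu(\Omega^+)+\delta)+CM^{-p}.$$

Letting $\delta\to0$ and then $M\to\infty$ shows that $N(\varepsilon)/I(\varepsilon)\to\Lambda\nu(\Omega)$, where

$$\Omega=\Big\{\max_iy_i<\min_i\frac{y_i}{q_i},\quad r\cdot y>1\Big\}.$$

It remains to compute $\nu(\Omega)$. On the part of $\Omega$ where $y_j$ is the largest coordinate, put $y_j=\tau$ and $y_i=\tau Y_i$ for $i\ne j$. The constraints become $q_i<Y_i<1$ and $\tau>(r_j+\sum_{i\ne j}r_iY_i)^{-1}$. Summing over $q_j$ gives the factor one, and summing over $q_i$ gives the density (10) for $Y_i$. The remaining factor of the measure is $\tau^{-p-1}d\tau/\prod_iH(\beta_i)$. Integrating over $\tau$ and summing over $j$ yields $\Lambda\nu(\Omega)=K(\lambda,\beta)$. □

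**COROLLARY 1.** *On a regular problem, $T(\varepsilon)/I(\varepsilon)$ converges to $K(c,\theta)$ for the Omega Algorithm if each $\theta_i$ is nonlattice. If $\alpha$ is nonlattice, it converges to $K(\mathbf 1,\alpha\mathbf 1)$ for the Bisection Algorithm and to $K(c,\alpha\mathbf 1)$ for the Hybrid Algorithm.*

### 4.3. THE SMALLEST PARTITION

Let $T_{\min}(\varepsilon)$ be the least size of a partition of $S$ into rectangles that satisfy $UB(B)\le v+\varepsilon$. No method that uses these bounds and branches only on the denominators can stop with a smaller partition. Put

$$K_0=p^p\,c_1\cdots c_p .$$

The following algorithm approaches $T_{\min}$ without knowledge of $x^*$, $c$ or $\Delta$.

*Grid Algorithm, with parameter $M\ge1$.* Proceed as in the Omega Algorithm, with one change in Step 3. When $k>\ln(1/\varepsilon)$, compute

$$\hat\eta=\varepsilon+v^k-g(\omega(B^k)).$$

If $\sum_ie_i(B^k)\le M\hat\eta$, replace $B^k$ with the *cells* obtained by dividing each edge $i$ into

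$$m_i=\max\big\{1,\ \lceil(1+1/M)\,p\,e_i(B^k)/\hat\eta\,\rceil\big\}$$

equal parts. Otherwise make the usual $\omega$-cut.

**THEOREM 3.** *On a regular problem, $T_{\min}(\varepsilon)\sim K_0I(\varepsilon)$. For each fixed $M\ge1$ and all small $\varepsilon$, the Grid Algorithm stops after creating at most $(1+C/M)\,T_{\min}(\varepsilon)$ rectangles, where $C$ does not depend on $M$.*

*Proof.* Fix $\delta\in(0,1)$. By Lemma 2, there is a cube $V$ centered at $s^*$ such that $UB(B')\ge v-\Delta(s)+(1-\delta)\sigma(B')$ whenever $s\in B'\subseteq V$. Suppose that $UB(B)\le v+\varepsilon$ and that $B'=B\cap V$ has positive volume. By the arithmetic–geometric mean inequality,

$$K_0\operatorname{vol}B'\le\sigma(B')^p\le(1-\delta)^{-p}(\varepsilon+\Delta(s))^p\quad\text{for all }s\in B'.$$

Thus $K_0\int_{B\cap V}(\varepsilon+\Delta)^{-p}\,ds\le(1-\delta)^{-p}$. Summing over a partition and letting $\delta\to0$ gives $\liminf T_{\min}/I\ge K_0$.

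Now fix $M$, let $\varepsilon\to0$, and put $\chi=(M+1)/(M+2)$. We show by induction on $k$ that every cell satisfies $UB\le v+\chi\varepsilon$. If such a cell is selected, then (9) shows that the algorithm stops. Hence no cell is ever subdivided.

By the induction hypothesis, a rectangle $B$ subdivided at an iteration $k>\ln(1/\varepsilon)$ belongs to the run of the Omega Algorithm. It has $UB(B)>v$, so that run also selects it, at some iteration beyond $\ln(1/\varepsilon)$. Hence $B\to s^*$ uniformly as $\varepsilon\to0$. By (9) and Lemmas 2 and 5(a), for $s\in B$,

$$\hat\eta=\varepsilon+\Delta(s)+o(\sigma(B)),\qquad e_i(B)=(1+o(1))\,c_iw_i .\tag{16}$$

If $B$ is divided into cells, then $\sigma(B)\le2M\hat\eta$, so $\hat\eta=(1+o(1))(\varepsilon+\Delta(s))$ on $B$. Each cell $B'$ has $\sigma(B')\le(1+o(1))\hat\eta M/(M+1)$. By Lemma 2, for $s\in B'$,

$$UB(B')-v\le-\Delta(s)+\chi(\varepsilon+\Delta(s))\le\chi\varepsilon .$$

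This completes the induction.

If $B$ instead receives an $\omega$-cut, then (16) gives $\sigma(B)>M\eta(B)/2$. By Lemma 5(b), the total number of $\omega$-cuts is at most $\ln(1/\varepsilon)+CM^{-p}I(\varepsilon)+O(1)$.

It remains to count the cells. Suppose that $B$ is divided into cells and that its parent $B^+$ was cut at an iteration beyond $\ln(1/\varepsilon)$. Then Lemma 1 gives $\eta(B)\le3\sigma(B^+)/M$. By Lemma 5(a), $c_iw_i\ge\gamma M\eta(B)$ for each $i$. The rounding in $m_i$ therefore costs a factor of at most $1+C/M$, and

$$m_1\cdots m_p\le(1+C/M)\,K_0\int_B\frac{ds}{(\varepsilon+\Delta)^p}.$$

These rectangles $B$ have disjoint interiors. At most $\ln(1/\varepsilon)+1$ other rectangles are divided into cells, each into at most $(p(M+1)+1)^p$ of them.

By (7), the algorithm therefore stops after creating at most $(1+C/M)K_0I(\varepsilon)$ rectangles. Its final partition has at least $T_{\min}(\varepsilon)$ members. Since $M$ is arbitrary, both assertions follow. □

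### 4.4. COMPARISON OF THE RULES

With independent variables $Y_i=Y(1/2)$, define

$$\kappa_p=\frac{\mathbf E(1+Y_2+\dots+Y_p)^p}{(p\ln2)^p}.$$

By (11), $\kappa_2\approx1.502$, $\kappa_3\approx1.543$ and $\kappa_4\approx1.579$.

**THEOREM 4.** *The constants (12) have the following properties.*

*(a) $K(\lambda,\beta)/K_0>\frac1p\sum_j 1/H(\beta_j)\ge1/\ln2$.*

*(b) $K(\lambda,\alpha\mathbf 1)$ is strictly decreasing in $\alpha\in(0,1/2]$.*

*(c) $K(\lambda,\beta)\ge\kappa_pK_0$, with equality if and only if $\lambda$ is proportional to $c$ and $\beta=\frac12\mathbf 1$.*

*Proof.* With $r_i=c_i/\lambda_i$, the arithmetic–geometric mean inequality gives, almost surely,

$$\Big(r_j+\sum_{i\ne j}r_iY_i\Big)^p>p^p\prod_ir_i\prod_{i\ne j}Y_i .$$

Taking expectations and using $\mathbf EY_i=H(\beta_i)$ proves (a).

For (b) and (c), let $\bar Y(\beta)=Y(\beta)/H(\beta)$, which has mean one. We first show that

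$$\mathbf E\,F(\bar Y(\beta))\ge\mathbf E\,F(\bar Y(\beta'))\quad\text{for convex }F\text{ and }0<\beta<\beta'\le\tfrac12 .\tag{17}$$

We use the sign-change argument of Karlin and Novikoff [9]. Write $H=H(\beta)$ and $H'=H(\beta')$. The density of $\bar Y(\beta)$ is $\psi(y)/y^2$, where

$$\psi=\frac{\beta}{H}\ \text{ on }\Big(\frac{\beta}{H},\frac{1-\beta}{H}\Big),\qquad \psi=\frac1H\ \text{ on }\Big(\frac{1-\beta}{H},\frac1H\Big),$$

and $\psi=0$ elsewhere. Define $\psi'$ in the same way from $\beta'$.

We have $H<H'$, and concavity of the entropy gives $\beta/H<\beta'/H'$. Put $y_1=\beta'/H'$ and $y_2=\min\{(1-\beta)/H,\,1/H'\}$. Then $y_1<y_2$, with $\psi\le\psi'$ between these points and $\psi\ge\psi'$ outside them.

Subtract from $F$ the affine function that agrees with it at $y_1$ and $y_2$. This does not change the difference between the two sides of (17). The resulting function has a nonnegative product with $\psi-\psi'$ almost everywhere, which proves (17).

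Since $K$ is unchanged when $\beta_i$ is replaced with $1-\beta_i$, assume that each $\beta_i\le1/2$. With $\rho_i=c_iH(\beta_i)/\lambda_i$, formula (12) becomes

$$K(\lambda,\beta)=\frac{c_1\cdots c_p}{p\,\rho_1\cdots\rho_p}\sum_j\mathbf E\Big(\frac{\rho_j}{H(\beta_j)}+\sum_{i\ne j}\rho_i\bar Y(\beta_i)\Big)^p .\tag{18}$$

The right side is unchanged when $\rho$ is multiplied by a scalar. For fixed $\rho$ it is strictly decreasing in each $\beta_i$. Indeed, the term $j=i$ decreases strictly, and by (17) the other terms do not increase. When $\beta=\alpha\mathbf 1$, the direction of $\rho$ does not depend on $\alpha$. This proves (b).

At $\beta=\frac12\mathbf 1$, the sum in (18) is a symmetric homogeneous polynomial of degree $p$ in $\rho$ with positive coefficients. The average of any of its monomials over all permutations of the variables is at least $\rho_1\cdots\rho_p$. For the monomial $\rho_1^p$, equality forces all $\rho_i$ to be equal. Hence (18) is smallest exactly when all $\rho_i$ are equal, and its value there is $\kappa_pK_0$. This proves (c). □

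The next result follows from Corollary 1, Theorems 3 and 4, and the continuity of $K$. Here "faster" means that $\lim T/T_{\min}$ is strictly smaller.

**COROLLARY 2.** *Let problem (P) be regular.*

*(a) Among nonlattice ratios $\alpha$, the Bisection Algorithm has no best one. A ratio closer to $1/2$ is always faster.*

*(b) Consider the Bisection Algorithm with a nonlattice ratio, or the Omega Algorithm when each $\theta_i$ is nonlattice. The Hybrid Algorithm is faster for every nonlattice $\alpha$ sufficiently close to $1/2$.*

*(c) For the Hybrid Algorithm with nonlattice $\alpha$, the limit of $T/T_{\min}$ depends only on $p$ and $\alpha$. It tends to $\kappa_p$ as $\alpha\to1/2$.*

## 5. Computational Issues and Solved Examples

Two computational issues deserve comment.

The first concerns the number of convex programs. A binary algorithm solves $2T(\varepsilon)-1$ of them, while the Grid Algorithm solves one for each rectangle counted in Theorem 3. Under the hypotheses of Theorem 2, and for $M$ large and $\varepsilon$ small, the binary algorithm therefore solves more than $2/\ln2\approx2.885$ times as many.

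The second concerns the common practice of cutting at $\zeta\hat s_j+(1-\zeta)(a_j+b_j)/2$ for some fixed $\zeta\in[0,1]$; see [12]. Suppose that the edge is chosen as in the Omega Algorithm. This point is at least as far from the ends of the edge as $\hat s_j$ is, so the proof of Theorem 1 applies. The run has type $(c,\ \zeta\theta+\frac{1-\zeta}2\mathbf 1)$. When these ratios are nonlattice, Theorem 2 gives the exact asymptotic effect of $\zeta$.

The numbers in the following examples are evaluations of our formulas, not results of experiments.

**EXAMPLE 1.** Let $p=n=2$, let $0<b\le1/2$, and take

$$n_i(x)=1+x_i-x_i^2,\qquad d_i(x)=1+x_i,\qquad X=[-\tfrac12,b]^2 .$$

Use the exact bounds $l_i=1/4$, $u_i=1+b-b^2$, $L_i=1/2$ and $U_i=1+b$. Since $h(x)=2-\sum_ix_i^2/(1+x_i)$, the problem is regular with $x^*=0$. Since $n_i$ increases with $x_i$ on $X$, we have $\Delta(s)=\sum_i(s_i-1)^2/s_i$. By (8), $I(\varepsilon)\sim\pi/\varepsilon$. Moreover,

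$$\theta_1=\theta_2=\frac{b-b^2}{3/4+b-b^2},\qquad c_1=c_2=\tfrac34\theta_1 .$$

For a common nonlattice ratio $\beta$, each of the three binary algorithms satisfies

$$\frac{T(\varepsilon)}{T_{\min}(\varepsilon)}\to\frac{1+2H(\beta)+2\beta(1-\beta)}{4H(\beta)^2}.\tag{19}$$

When $b=1/2$, we have $\theta_i=1/4$ and $T_{\min}(\varepsilon)\sim9\pi/(64\varepsilon)$. The limit (19) is about $1.976$ for the Omega Algorithm. For the Bisection Algorithm it is about $1.677$ when $\alpha=1/3$ and $1.5024$ when $\alpha=0.49$.

As $b\to0$ through rational values, the limits for the Bisection Algorithm do not change. The limit for the Omega Algorithm tends to infinity, because $\theta_i\to0$.

**EXAMPLE 2.** In Example 1 with $b=1/2$, multiply $n_1$, $d_1$ and their bounds by $A>0$. This leaves $h$ and $\theta$ unchanged and divides $c_1$ by $A$. The limit of $T/T_{\min}$ for the Omega Algorithm is still about $1.976$. For the Bisection Algorithm with nonlattice $\alpha$, formula (12) shows that the limit is at least $A/(8H(\alpha)^2)$. Together, Examples 1 and 2 show that either algorithm can be slower than the other by an arbitrarily large factor.

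**EXAMPLE 3.** The nonlattice hypothesis cannot be dropped. Apply the Bisection Algorithm with $\alpha=1/2$ to Example 1 with $b=1/2$, and write $c_0=3/16$. At depth $2m$ the rectangles are squares, with $\sigma=2c_02^{-m}$ and area $\sigma^2/(4c_0^2)$. At depth $2m+1$ they are half squares, with $\sigma=\frac32c_02^{-m}$ and area $\sigma^2/(\frac92c_0^2)$.

By Lemma 2, the union of the active rectangles at a depth with small $\sigma$ lies between two sets of the form $\{\Delta<(1\pm o(1))\sigma-\varepsilon\}$. It therefore has area $\pi(\sigma-\varepsilon)_++o(\sigma)$, and it is empty when $\sigma<\varepsilon/2$. Put $x=\varepsilon/(2c_0)$. Summing over the depths gives

$$\frac{\varepsilon N(\varepsilon)}{\pi c_0^2}=4F(x)+\tfrac92F(4x/3)+o(1),\qquad F(x)=\sum_{m\in\mathbb Z}2^mx\,(1-2^mx)_+ .$$

Here $F(2x)=F(x)$, and $F(x)=2x-\frac43x^2$ on $[\frac12,1]$. The main term therefore equals $20x-16x^2$ on $[\frac12,\frac34]$ and $14x-8x^2$ on $[\frac34,1]$. It is continuous, is periodic in $\ln x$, and has range $[6,\frac{25}4]$. By (13), which does not use the nonlattice hypothesis, and Theorem 3,

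$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{T_{\min}(\varepsilon)}=\frac32,\qquad\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{T_{\min}(\varepsilon)}=\frac{25}{16}.$$

Thus no limit exists. Along a sequence of tolerances tending to zero, the midpoint needs about four percent more iterations than $\alpha=0.49$.

## 6. Concluding Remarks

On regular problems, each algorithm in [2] makes one of the two branching decisions well. The Omega Algorithm finds the best weights for choosing the edge, but it cuts in a ratio inherited from the numerator bounds. The Bisection Algorithm can cut in a good ratio, but its choice of edge depends on how the fractions are scaled. Combining the two good decisions approaches the best constant among runs of any nonlattice type. Using the tolerance in the branching process, as the Grid Algorithm does, removes the remaining factor $\kappa_p$ in the limit.

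These results are asymptotic, and optimality is measured against partitions of the denominator space with the same envelopes. Regularity is also a real restriction. The solutions reported for the three examples in [2] lie on edges of $X$, where condition (iii) of Definition 1 fails. Problems with affine data over a polytope are never regular. Indeed, the gradients of the $p$ ratios sum to zero along the optimal face, so if that face has dimension at least $p$, all the ratios are constant along a segment through $x^*$. When (iii) fails, $\Delta$ can have a kink at $s^*$ that competes with the envelope error in placing the cut. We have not determined the leading constants in that case.
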